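# The Exact Price of Robustness in Sure Screening for Non-polynomial Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Running headline:** Contamination thresholds for sure screening

## Abstract

We determine the fraction of arbitrary outliers that variable screening can tolerate in a sparse generalized linear model with $p$ covariates, as a function of the computation allowed. Every fixed sparse model has thresholds $\varepsilon_1\le\varepsilon_2\le\cdots$, given by a variational formula. Below $\varepsilon_k$, a new stratified screening procedure retains all active covariates in a list of bounded size, using $n=O(\log p)$ observations and $O(np^k)$ operations. Above $\varepsilon_k$, every statistical query procedure of constant tolerance needs order $p^{k+1}$ queries. Above the last threshold, no procedure succeeds. The inactive covariates may have unknown laws and may be dependent within unknown groups of bounded size. For normal linear models we find the first and last thresholds in closed form. They can exceed $1/2$, which no marginal rule can achieve. We also give linear models in which a fraction $\varepsilon$ of outliers raises the cost of retaining even one active covariate from $p$ to $p^{2\lfloor1/(1-\varepsilon)\rfloor}$.

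## 1. Introduction

Consider a generalized linear model (GLM) in which the response $Y$, given covariates $X=(X_1,\dots,X_p)^T$, has an exponential family density $f(y;\beta_0+X^T\beta)$. The true model $S=\{j\ge1:\beta_j\ne0\}$ has small size $s$, while $\log p$ may grow like a power of the sample size $n$. In this non-polynomial (NP) dimensional regime, the analysis usually begins by reducing the covariates to a short list $\widehat{\mathcal M}$. The reduction has the *sure screening property* if $S\subset\widehat{\mathcal M}$ with probability tending to one. Sure independence screening (SIS) achieves this at a cost linear in $p$ (Fan and Lv, 2008; Fan and Song, 2010), as does its conditional version (Barut et al., 2016).

SIS is sensitive to outliers (Gather and Guddat, 2008). The usual remedy is a robust marginal statistic, such as a rank correlation (Li et al., 2012). Ghosh et al. (2023), our starting point, use marginal minimum density power divergence estimators. They study sure screening for this DPD-SIS under the uncontaminated GLM, and support its robustness by influence functions and simulations. They suggest iterative versions for future study. Ghosh and Thoresen (2026) extend the approach to mixed models. These works leave a basic question open: how much contamination can sure screening survive, and how much of that tolerance is lost by insisting on speed?

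We answer both parts under the contamination model of Huber (1964). To the joint law of the response and the active covariates we attach thresholds $0=\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_s$. Our main result is

$$\varepsilon_{k-1}<\varepsilon<\varepsilon_k\quad\Longrightarrow\quad\text{sure screening with a fraction }\varepsilon\text{ of outliers costs }\Theta(p^k).$$

Cost is measured in statistical queries (Kearns, 1998), and the upper bound is also an ordinary algorithm taking $O(np^k)$ operations. For $\varepsilon>\varepsilon_s$, screening is impossible.

The closest earlier work is of two kinds. For uncontaminated sparse models with independent covariates of known law, Joshi et al. (2024) characterize the query complexity of support recovery by a leap exponent, building on Abbe et al. (2023). Our lower bound applies this type of orthogonality argument, which goes back to Blum et al. (1994), to the least favourable contamination. Their upper bound does not carry over. A contaminated law need not be sparse, and outliers can make all $p$ covariates look relevant.

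The second kind is algorithmic robust statistics. Polynomial time methods are known for sparse regression with a small fraction of outliers (Balakrishnan et al., 2017; Liu et al., 2020) and for regression with a majority of outliers (Karmalkar et al., 2019). Pensia (2024) obtains subquadratic time for robust sparse mean estimation. Diakonikolas et al. (2021, 2026) prove query lower bounds for dense regression. These results concern orders of estimation error and do not locate the contamination level at which a given budget ceases to suffice. We borrow two ideas from this literature. Overlapping splits come from the multi-filter of Diakonikolas et al. (2018, 2020). Treating "few suspicious coordinates" and "many suspicious coordinates" separately follows Pensia (2024).

Section 2 describes the procedure, Sections 3 and 4 give the matching bounds, and Section 5 evaluates the thresholds in examples. The proofs are in the Appendices.

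## 2. The Proposed Stratified SIS for NP-dimensional GLMs

Each of the $n$ rows is independently *clean* with probability $c=1-\varepsilon>0$. The clean rows are independent draws from the GLM. The other rows are arbitrary in both response and covariates, and may depend on all the clean rows.

The procedure has an order $k\ge1$. It also uses $s$ (an upper bound suffices) and a bound $D$ on the size of groups of dependent inactive covariates. Its tuning parameters are a number $\eta\in(0,1/5]$ and a grid dividing $\mathbb R$ into $K$ intervals. Every data entry is first replaced by the interval containing it.

For discrete variables $U_1,\dots,U_t$ with law $R$, where $2\le t\le k+1$, put

$$\kappa_R(U_1,\dots,U_t)=\max_{u_1,\dots,u_t}\big|\operatorname{cum}_R\big(1\{U_1=u_1\},\dots,1\{U_t=u_t\}\big)\big|,$$

where cum is the joint cumulant. The moment–cumulant formulas give three standard properties.

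- **(K1)** $\kappa_R=0$ if the variables split into two nonempty independent families.
- **(K2)** The variables are mutually independent if $\kappa_R=0$ for every subfamily of size at least two.
- **(K3)** $|\kappa_R-\kappa_{R'}|\le\Gamma\|R-R'\|_1$, where $\Gamma=(k+1)^{k+1}$.

With $\lambda=kD^2$, define the following constants, none of which depends on $n$ or $p$:

$$\zeta=\frac{\eta^3}{22\Gamma^2K^{kD+s}},\quad W=\Big\lceil\frac{16}{\zeta}\log\frac1\eta\Big\rceil+1,\quad \Delta=\frac{\zeta}{8W},\quad \nu=\frac{\eta\Delta^2}{4W},\quad L=\Big\lceil\frac{4(s+\lambda)}{\nu}\Big\rceil.\tag{1}$$

A *stratum* is a set $I$ of rows. Its *mass* is $|I|/n$ and its empirical law is $R_I$. A *run* with conditioning set $B$ puts $Z=(Y,X_B)$ and applies Steps 1 and 2, starting from the stratum of all rows.

**Step 1 (search).** Form a pool of clusters, initially the singletons $\{i\}$ with $i\notin B$. Repeatedly take a collection $A_1,\dots,A_t$ of $t\le k$ clusters in the pool that has not yet been examined. Let $A$ be its union.

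- If $\kappa_{R_I}(X_{A_1},\dots,X_{A_t},Z)\ge2\eta$, remove these clusters and declare $A$ a *suspect*.
- Otherwise, if $t\ge2$ and $\kappa_{R_I}(X_{A_1},\dots,X_{A_t})\ge2\eta$, merge the clusters into $A$. If $|A|>D$, remove $A$ from the pool and declare it a suspect.

As soon as there are $L$ suspects, go to Step 2. If the collections are exhausted first, call $I$ *terminal* and report all covariates in its suspects.

**Step 2 (split).** Relabel the suspects as $A_1,\dots,A_L$, and attach to each row the unit vector

$$\varphi(x)=L^{-1/2}\big(1\{x_{A_l}=u\}\big)_{l,u}.$$

If the largest eigenvalue of $\operatorname{Cov}_{R_I}(\varphi)$ is below $2\zeta$, discard $I$. Otherwise let $v$ be a corresponding unit eigenvector and put $U=v^T\varphi$. Divide the interval of length $\zeta/8$ centred at the stratum mean of $U$ into $W$ equal pieces. Let $(a,b]$ be the least populated piece. Replace $I$ by the overlapping strata $I\cap\{U\le b\}$ and $I\cap\{U>a\}$. Discard either one if its mass is below $2\eta$, and otherwise apply Step 1 to it afresh.

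**Step 3 (iterate).** Begin with a run with $B=\emptyset$. Whenever a run with $|B|\le s-2$ reports $i$, also make a run with $B\cup\{i\}$. The output $\widehat{\mathcal M}$ consists of all reported covariates.

We call this the *stratified SIS of order $k$*. For $k=1$ it is an iterated conditional screening that examines one new covariate at a time. The idea behind Step 2 is that outliers can make many inactive covariates suspicious only by differing visibly from the clean rows, which allows the two to be separated.

## 3. Sure Screening Property of the Stratified SIS

The law $P$ of $(Y,X_S)$ is fixed. The positions of the active covariates, and everything about the inactive ones, are unknown and may change with $n$. We make two assumptions.

- **(A1)** The inactive covariates can be partitioned into mutually independent groups of size at most $D$.
- **(A2)** With respect to some product probability measure $\mu=\mu_0\otimes\dots\otimes\mu_s$ on $\mathbb R^{s+1}$, the law $P$ has a density $f_P$ that is continuous and vanishes at infinity.

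The groups in (A1) are unknown. The assumption places no restriction on dependence among the active covariates, or between active and inactive ones. No moments are required. Appendix A verifies (A2) for the common GLMs.

### 3.1 Population level results

For a nonempty $H\subset S$, write $Z_H=(Y,X_{S\setminus H})$. A law $F$ of $(Y,X_S)$ is said to **$k$-mask** $H$ if $H$ has a partition into blocks of size at most $D$ with the following property: any $k$ or fewer blocks, together with $Z_H$, are mutually independent under $F$.

The laws obtainable from $P$ by $\varepsilon$-contamination are exactly those with $F\ge(1-\varepsilon)P$ as measures. Define

$$\varepsilon_k(H)=\inf\{\varepsilon\in[0,1]:\text{some }F\ge(1-\varepsilon)P\ \ k\text{-masks }H\},\qquad\varepsilon_k=\min_{\emptyset\ne H\subset S}\varepsilon_k(H).\tag{2}$$

These numbers depend only on $P$ and $D$. They vanish for $k=0$, are nondecreasing in $k$, and are constant for $k\ge s$. For $k=1$, masking just says that each $X_i$, $i\in H$, is independent of $Z_H$, so $\varepsilon_1$ does not depend on $D$.

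The next lemma shows that the thresholds are stable under discretization and smoothing. A grid is *sufficiently fine* if its bounded intervals are short enough and cover a long enough interval about the origin.

**Lemma 3.1.** *Assume (A2).*

*(a) Let $\varepsilon<\varepsilon_k(H)$. For every sufficiently fine grid there is $\eta_0>0$ with the following property. If a law $R$ on the grid cells satisfies $\sum_{\rm cells}(cP-R)_+\le\eta_0$, then every partition of $H$ into blocks of size at most $D$ has $t\le k$ blocks for which*

$$\kappa_R(X_{A_1},\dots,X_{A_t},Z_H)>\eta_0,\qquad\text{or}\qquad t\ge2\ \text{ and }\ \kappa_R(X_{A_1},\dots,X_{A_t})>\eta_0.$$

*(b) If $\varepsilon>\varepsilon_k(H)$, then some $F\ge cP$ $k$-masks $H$ and has a $\mu$-density bounded away from zero and infinity.*

### 3.2 Sample level results

Definition (2) ignores the inactive covariates, although the outliers control these too. The next theorem shows that this additional control does not lower the threshold.

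**Theorem 3.2.** *Assume (A1)–(A2), and fix $k\ge1$ and $\varepsilon<1$. For every sufficiently fine grid, and then every sufficiently small $\eta$, there is a constant $C$, not depending on $n$, $p$ or the laws of the inactive covariates, such that the following hold.*

*(a) On every data set, the stratified SIS of order $k$ uses at most $Cnp^k$ operations and returns at most $C$ covariates.*

*(b) Let $n\ge C\log p$. With probability at least $1-1/p$, whatever the outliers, $S\setminus\widehat{\mathcal M}$ is empty or is contained in a set $H$ with $\varepsilon_k(H)\le\varepsilon$. In particular,*

$$\varepsilon<\varepsilon_k\quad\Longrightarrow\quad\Pr(S\subset\widehat{\mathcal M})\ge1-1/p.$$

*For $k=1$, (A1) may be replaced by the condition that*

$$\operatorname{Var}\Big(\sum_{i\notin S}g_i(X_i)\Big)\le\lambda\sum_{i\notin S}\operatorname{Var}g_i(X_i)\quad\text{for all bounded }g_i,\tag{3}$$

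*using this $\lambda$ and $D=1$ in (1).*

Condition (3) holds for normal covariates whose correlation matrix has largest eigenvalue at most $\lambda$; see Appendix A.

The tuning parameters can be chosen without knowing $P$ or $\varepsilon$. Run the procedure over a slowly growing family of dyadic grids and dyadic values of $\eta$, and take the union of the outputs. This preserves sure screening and multiplies the cost and list size by an arbitrarily slowly growing factor.

## 4. Optimality: The Exact Price of Robustness

A *statistical query* (SQ) procedure adaptively chooses functions $g$ of a whole row, with $|g|\le1$. For each, it receives a number within $\tau$ of the mean of $g$ under the contaminated law. It must succeed for all such answers. The tolerance $\tau$ represents sampling error, so $n$ observations correspond to $\tau$ of order $n^{-1/2}$. This is the standard model for procedures built from sample averages, such as correlations, scores and losses.

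**Theorem 4.1.** *Assume (A2).*

*(a) Under the assumptions of Theorem 3.2, the stratified SIS of order $k$ can be implemented with $Cp^k$ queries of tolerance $1/C$, with the same guarantees on $\widehat{\mathcal M}$.*

*(b) Let $k\ge0$ and $\varepsilon>\varepsilon_k(H)$. There is a constant $C$ such that the following holds for $p\ge C$. For every possibly randomized SQ procedure that makes $J$ queries of tolerance $\tau$ and returns at most $d$ covariates, there are a GLM with active law $P$ satisfying (A1), an $\varepsilon$-contamination and valid answers for which*

$$\Pr(\widehat{\mathcal M}\cap H\ne\emptyset)\le C\Big(\frac dp+\frac{J}{\tau^2p^{k+1}}\Big).$$

*(c) If $\varepsilon>\varepsilon_s(H)$, the bound $Cd/p$ holds in the same sense for every procedure based on the sample itself, for every $n$.*

The lower bounds hold even when $P$ and $\varepsilon$ are known. The two theorems together give our main result.

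**Corollary 4.2.** *Assume (A2). Consider sure screening with a list of size $o(p)$, uniformly over all models with active law $P$ satisfying (A1) and all $\varepsilon$-contaminations.*

- *If $\varepsilon_{k-1}<\varepsilon<\varepsilon_k$, then $O(p^k)$ queries of constant tolerance suffice, even for a bounded list, and $\Omega(\tau^2p^k)$ queries of tolerance $\tau$ are necessary.*
- *If $\varepsilon>\varepsilon_s$, the task is impossible.*

When $\log p=n^l$ with $0<l<1$ and $\tau=n^{-1/2}$, the lower bound is $p^{k-o(1)}$. Thus $\varepsilon_1$ is the exact tolerance of linear-cost SQ screening. No choice of loss function or iteration scheme within this model can improve it.

Marginal rules face a separate obstruction. Call a rule *marginal* if it decides on each covariate by applying one fixed test to that column and the response. SIS, rank-SIS and DPD-SIS with a preset threshold are marginal rules, for any value of their tuning parameters.

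**Proposition 4.3.** *Let $j\in S$, and let $\delta_j$ be the total variation distance between the law of $(X_j,Y)$ and the product of its marginals. If $\varepsilon>\delta_j/(1+\delta_j)$, there are a model with independent inactive covariates and an $\varepsilon$-contamination under which every marginal rule satisfies*

$$\Pr(j\in\widehat{\mathcal M})\le E|\widehat{\mathcal M}|/(p-s).$$

In particular, no marginal rule tolerates $\varepsilon>1/2$.

## 5. Illustrations

### 5.1 Normal linear regression

Put

$$\psi(\rho)=1-\sqrt{\frac{1-\rho}{1+\rho}},$$

so that $-\log\{1-\psi(\rho)\}$ is Fisher's $z$-transform of $\rho$.

**Theorem 5.1.** *Let the active covariates be independent $N(0,1)$ variables and the errors be $N(0,\sigma^2)$. Label the active coefficients so that $|\beta_1|\ge\dots\ge|\beta_s|$, and put $\rho_l=|\beta_l|/(\sigma^2+\sum_{i=l}^s\beta_i^2)^{1/2}$. Then, for every $D$,*

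$$\varepsilon_1=\psi\Big(\min_{l\le s}\rho_l\Big),\qquad\varepsilon_s=\psi(\rho_s).$$

Thus linear-cost screening is governed by the smallest partial correlation met along forward regression. The table evaluates the thresholds for the two linear models with independent covariates simulated by Ghosh et al. (2023), where $\sigma=1$. The marginal bounds follow from Proposition 4.3 and Pinsker's inequality, which gives $\delta_j\le\frac12\{-\log(1-\operatorname{Corr}(X_j,Y)^2)\}^{1/2}$.

| Active coefficients | Marginal rules | Linear cost, $\varepsilon_1$ | Any procedure, $\varepsilon_s$ |
|---|---|---|---|
| $(5,5,5,5)$ | at most $0.211$ | $0.421$ | $0.901$ |
| $(5,3,2,1)$ | at most $0.074$ | $0.586$ | $0.586$ |

In the first model, additional computation more than doubles the tolerance. In the second, linear cost is already optimal and survives a majority of outliers.

### 5.2 Arbitrarily large exponents

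**Theorem 5.2.** *Consider linear regression with $N(0,\sigma^2)$ errors. Let the active covariates be independent standardized Binomial$(N,1/2)$ variables, all with coefficient $b\ne0$. For fixed $N,b,\sigma,D$ and $k\ge1$,*

$$\varepsilon_k(H)\longrightarrow1-\frac1{\lfloor k/2\rfloor+1}\qquad\text{as }|H|\to\infty,$$

*uniformly in $s\ge|H|$. If $|b|\ge\sigma\sqrt N$, then $\varepsilon_s\ge1-2/\sqrt N$ for every $s$.*

To interpret this, fix $\varepsilon$ such that $1/(1-\varepsilon)$ is not an integer, and put $r=\lfloor1/(1-\varepsilon)\rfloor$. Take $N>4/(1-\varepsilon)^2$, $|b|\ge\sigma\sqrt N$ and $s$ large. Sure screening is then statistically possible, and on clean data its cost is linear in $p$.

Under contamination, $\varepsilon_{2r-1}(S)<\varepsilon$, so retaining even one active covariate takes $\Omega(\tau^2p^{2r})$ queries. Conversely, the stratified SIS of order $2r$ misses only a number of active covariates that is bounded independently of $s$. The cost is therefore $p^2$ for $0<\varepsilon<1/2$, $p^4$ for $1/2<\varepsilon<2/3$, $p^6$ for $2/3<\varepsilon<3/4$, and so on.

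## 6. Discussion

Outliers can make inactive covariates look relevant, and they can make active covariates look irrelevant. Our results show that the first effect can be removed at every computational budget, with only a constant factor in cost. The second effect determines the thresholds (2). The GLM form is used only to evaluate these thresholds, so Sections 3 and 4 apply to any sparse regression model satisfying (A1)–(A2).

The results have limits. The active law is fixed, and the constants in (1) are far too large to serve as practical tuning advice. We do not settle the case where $\varepsilon$ equals a threshold. The lower bounds use the fact that the laws of the inactive covariates are unknown. Finally, Theorem 4.1(b) concerns the SQ model. Outside it, fast matrix multiplication reduces exponents in related problems (Valiant, 2015; Pensia, 2024). Growing sparsity and designs with strong common factors remain to be studied.

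## Appendix A. Validation of Assumptions for Common GLMs

Suppose $X_S$ is nonsingular normal or has finite support. Take $\mu_1,\dots,\mu_s$ to be Cauchy in the first case, and uniform on the coordinate supports in the second. For the response, take $\mu_0$ to be Cauchy in linear regression and uniform on $\{0,1\}$ in logistic regression. Then (A2) is immediate, after interpolating the density continuously in the discrete coordinates.

For Poisson regression take $\mu_0(y)\propto(1+y)^{-2}$. With $\vartheta=\beta_0+x^T\beta$,

$$(1+y)^2f(y;\vartheta)\le\frac{E_\vartheta(1+Y)^3}{1+y}\le\frac{C(1+e^{3\vartheta})}{1+y},$$

so the density again vanishes at infinity.

For (3), let $\Sigma$ be the correlation matrix of normal covariates. Expanding the $g_i$ in orthonormal Hermite polynomials, with coefficient vectors $a_d$, gives $\operatorname{Var}(\sum g_i)=\sum_{d\ge1}a_d^T\Sigma^{\circ d}a_d$, where $\Sigma^{\circ d}$ is the entrywise power. The Schur product theorem gives $\lambda_{\max}(\Sigma^{\circ d})\le\lambda_{\max}(\Sigma)$, and (3) follows.

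## Appendix B. Proof of Lemma 3.1

Fix $\gamma\in(0,1)$. By (A2), on a sufficiently fine grid $f_P$ oscillates by at most $\gamma^{s+1}$ on each cell. Let $\bar f$ be its cellwise $\mu$-average.

Suppose a law $R\ge c'P$ on the cells $k$-masks $H$. Draw a cell from $R$, and then generate the coordinates independently as follows. With probability $\gamma$, draw coordinate $i$ from $\mu_i$. Otherwise draw it from $\mu_i$ conditioned on the selected interval, or from $\mu_i$ itself if that interval is null.

The resulting law $F$ $k$-masks $H$, because the coordinates are randomized separately. Its $\mu$-density is bounded above and is at least

$$(1-\gamma)^{s+1}c'\bar f+\gamma^{s+1}\ \ge\ \max\{(1-\gamma)^{s+1}c'f_P,\ \gamma^{s+1}\}.\tag{4}$$

**Part (b).** Some law dominating $c'P$, with $c'>c$, $k$-masks $H$. Apply the construction to its discretization, choosing $\gamma$ so that $(1-\gamma)^{s+1}c'\ge c$.

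**Part (a).** Choose $\gamma$ with $(1-\gamma)^{s+1}c>1-\varepsilon_k(H)$, and suppose no $\eta_0$ works. The laws on the cells form a compact set, and there are finitely many partitions. Hence there are a law $R\ge cP$ and a partition for which all the stated cumulants vanish. By (K2), $R$ $k$-masks $H$. Then (4), with $c'=c$, contradicts (2). ∎

## Appendix C. Proof of Theorem 3.2

We use only the following weakened description of the procedure. The slack will be needed for Theorem 4.1(a).

1. A cumulant that triggers a suspect or a merge is at least $\eta$. An examined cumulant that triggers neither is at most $3\eta$.
2. A kept stratum has mass at least $\eta$. A stratum discarded for its size has mass below $3\eta$.
3. A split uses a unit vector $v$ with $\operatorname{Var}_{R_I}(v^T\varphi)\ge\zeta$. A stratum discarded by the eigenvalue test has largest eigenvalue below $3\zeta$.
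4. The interval $(a,b]$ has length $\Delta$, lies within $\zeta/8$ of the stratum mean of $U$, and contains at most a fraction $2/W$ of the stratum.

### C.1 Part (a)

Let $\bar U$ be the mean of $U$ in a stratum that is split. Since $|U-\bar U|\le2$ and the variance is at least $\zeta$, both $(U-\bar U)_+$ and $(U-\bar U)_-$ have mean at least $\zeta/4$. So the events $U>\bar U+\zeta/8$ and $U<\bar U-\zeta/8$ each have frequency at least $\zeta/16$. Each child therefore has at most $1-\zeta/16$ times the mass of its parent. By (1), every chain contains at most $W$ splits.

The two children together have at most $1+2/W$ times the mass of their parent. Hence any family of kept strata, none descended from another, has total mass at most $(1+2/W)^W<8$. A run thus has at most $8/\eta$ terminal strata and $8W/\eta$ kept strata.

A suspect has at most $kD$ members, so a run reports at most $d_0=8kDL/\eta$ covariates. There are at most $sd_0^{s-1}$ runs, and $|\widehat{\mathcal M}|\le sd_0^s$.

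Each execution of Step 1 creates at most $2p$ clusters. It examines $O(p^k)$ collections, at a cost of $O(n)$ each. Step 2 costs $O(n)$. This proves (a).

### C.2 Part (b)

Choose the grid and $\eta_0$ so that Lemma 3.1(a) applies to every $H$ with $\varepsilon_k(H)>\varepsilon$. Take $\eta\le c/5$ with $3\eta K^{kD}\le\eta_0$. Then take $\xi>0$ with $3\xi K^{kD}\le\nu/2$ and $(K^{s+1}+1)\xi\le\eta$.

Let $\widehat P$ be the empirical law of the discretized clean rows. By Hoeffding's inequality and a union bound, if $n\ge C\log p$ then the following event has probability at least $1-1/p$:

- the clean rows have mass at least $c-\xi$;
- every cell probability involving at most $2kD+s$ covariates, with or without $Y$, is within $\xi$ of its value under $\widehat P$.

We work on this event. The rest of the argument is deterministic. For $L$ disjoint sets $A_l$ of size at most $kD$, let $m$ be the mean of $\varphi$ under the clean population law.

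**Claim 1.** *For all such sets and every unit vector $v$, $\ E_{\widehat P}\{v^T(\varphi-m)\}^2\le\nu$.*

Write $v^T\varphi=L^{-1/2}\sum_lv_l(X_{A_l})$, where $|v_l(\cdot)|\le\|v_l\|_2$ and $\sum_l\|v_l\|_2^2=1$. At most $s$ of the sets meet $S$, and their total contribution is at most $\sqrt{s/L}$ in absolute value.

Under (A1), each remaining set shares a group with at most $kD^2=\lambda$ of the remaining sets, including itself. Their total contribution therefore has variance at most $\lambda/L$. For $k=D=1$, condition (3) gives the same bound. So the population variance of $v^T\varphi$ is at most $2(s+\lambda)/L\le\nu/2$.

The empirical and population means of $(\varphi-m)(\varphi-m)^T$ differ by at most $3\xi/L$ in each entry, and the matrix has at most $LK^{kD}$ rows. The difference has operator norm at most $3\xi K^{kD}\le\nu/2$. This proves the claim.

**Claim 2.** *Suppose the clean rows in a stratum $I$ have mass at least $\eta$, and Step 1 finds $L$ suspects. Then $\operatorname{Cov}_{R_I}(\varphi)$ has an eigenvalue of at least $3\zeta$.*

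Write $R=R_I$. Let $A$ be a suspect disjoint from $S$, and let $P_A$ be the clean law of the discretized $X_A$. We first show that one of the cumulants that produced $A$ vanishes under $P_A\otimes R_Z$.

If $A$ was declared through a cumulant involving $Z$, this follows from (K1). Otherwise $|A|>D$, so $A$ meets at least two groups. Consider the earliest merge in the history of $A$ whose union is not contained in one group. Each of its constituents lies in a single group, and these groups are not all the same. Its cumulant vanishes by (K1).

Under $R$ the same cumulant is at least $\eta$. So (K3) gives $\|R_{A,Z}-P_A\otimes R_Z\|_1\ge\eta/\Gamma$, and by the Cauchy–Schwarz inequality,

$$\sum_zR(z)\,\|R_A(\cdot\mid z)-P_A\|_2^2\ge\frac{\eta^2}{\Gamma^2K^{kD}}.$$

At least $L-s\ge L/2$ suspects are disjoint from $S$, and $Z$ takes at most $K^s$ values. Averaging over the suspects, we find $z$ with

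$$R(z)\,\|E_R(\varphi\mid z)-m\|_2^2\ge\frac{\eta^2}{2\Gamma^2K^{kD+s}}=\frac{11\zeta}\eta.$$

Let $v$ be the unit vector in the direction of $E_R(\varphi\mid z)-m$, and put $V=v^T(\varphi-m)$. Then $E_RV^2\ge11\zeta/\eta$.

Let $\bar V$ and $\omega$ be the mean and variance of $V$ under $R$. Sum the inequality $\bar V^2\le2V^2+2(V-\bar V)^2$ over the clean rows of $I$ and divide by $n$. By Claim 1, this gives $\eta\bar V^2\le2\nu+2\omega$. Hence

$$11\zeta\le\eta(\omega+\bar V^2)\le3\omega+2\nu.$$

Since $\nu\le\zeta$, we obtain $\omega\ge3\zeta$, proving the claim.

**Claim 3.** *Every run has a terminal stratum that contains all clean rows except a set of mass at most $\eta$.*

At each split, follow the child $\{U\le b\}$ if $v^Tm\le(a+b)/2$, and the other child otherwise. Every clean row lost at this split has $|v^T(\varphi-m)|\ge\Delta/2$. By Claim 1, these rows have mass at most $4\nu/\Delta^2=\eta/W$.

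There are at most $W$ splits, so the total loss is at most $\eta$. The clean mass along the chain stays at least $c-\xi-\eta\ge3\eta$. No stratum in the chain is discarded for its size, and by Claim 2 none is discarded by the eigenvalue test. The chain therefore ends in a terminal stratum, proving the claim.

**Completion of the proof.** Consider a run with $B\subsetneq S$, put $H=S\setminus B$, and suppose $\varepsilon_k(H)>\varepsilon$. Let $I$ be the stratum from Claim 3, and let $R$ be its empirical law of $(Y,X_S)$. Since $|I|\le n$, the law $R$ dominates the measure that gives weight $1/n$ to each clean row in $I$. Thus

$$\sum_{\rm cells}(cP-R)_+\le K^{s+1}\xi+\xi+\eta\le2\eta\le\eta_0.$$

Suppose $I$ reports no member of $H$. Then $H$ is covered by the final pool, and intersecting the clusters with $H$ partitions it into blocks of size at most $D$.

Every collection of at most $k$ final clusters was examined without effect, so its cumulants, with or without $Z=Z_H$, are at most $3\eta$. A cell indicator of a block is a sum of at most $K^D$ cell indicators of its cluster. By multilinearity, the corresponding cumulants of the blocks are at most $3\eta K^{kD}\le\eta_0$. This contradicts Lemma 3.1(a).

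The run therefore reports some $i\in H$. Either $B\cup\{i\}=S$, or a run is made with $B\cup\{i\}$. Starting from $B=\emptyset$, we reach a set $B\subset S\cap\widehat{\mathcal M}$ with $B=S$ or $\varepsilon_k(S\setminus B)\le\varepsilon$. ∎

## Appendix D. Proofs of Theorem 4.1 and Proposition 4.3

### D.1 Proof of Theorem 4.1

**Part (a).** Regard a stratum as the region defined by its splitting inequalities. Its mass is now its contaminated probability, and its clean mass is $c$ times its clean probability. Each cumulant, covariance matrix or frequency used by the procedure is determined by a bounded number of probabilities. It is a Lipschitz function of them on strata of mass at least $\eta$. Queries of a sufficiently small constant tolerance therefore ensure properties 1–4 of Appendix C. That proof then applies with $\widehat P$ equal to the clean population law.

**Part (b).** Take $F$ from Lemma 3.1(b), with blocks $A_1,\dots,A_t$. Let $F_l$ and $F_Z$ be the laws of $X_{A_l}$ and $Z_H$ under $F$. The density

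$$w=\frac{dF}{d(F_1\otimes\dots\otimes F_t\otimes F_Z)}$$

is bounded, since the $\mu$-density of $F$ is bounded away from zero and infinity.

Put $q=\lfloor p/s\rfloor-1$. Place the covariates of $S\setminus H$ in fixed columns. For each $l$, reserve $q$ slots of $|A_l|$ columns each. Fill any remaining columns with independent noise.

For $u\in\{1,\dots,q\}^t$, put the block $X_{A_l}$ in its slot $u_l$, and fill its other slots with independent draws from $F_l$. Denote the law of a row by $P^u$ when $(Y,X_S)\sim P$, and by $F^u$ when $(Y,X_S)\sim F$. Then $P^u$ is a GLM satisfying (A1), and $F^u\ge cP^u$ is an $\varepsilon$-contamination of it.

Let $F^0$ be the law under which all slots and $Z_H$ are independent, with the same marginals. Then $dF^u/dF^0$ is $w$ evaluated at the slots $u$ and at $Z_H$.

For each value of $Z_H$, take the Hoeffding decomposition $w=\sum_{T\subset\{1,\dots,t\}}w_T$ in the block variables. Masking says that integrating out all but at most $k$ blocks gives $1$. Hence $w_\emptyset=1$ and $w_T=0$ for $1\le|T|\le k$.

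For fixed $T$, the $q^{|T|}$ functions obtained by evaluating $w_T$ at different choices of slots are orthogonal in $L^2(F^0)$. Indeed, for any two choices some slot occurs in only one, and $w_T$ integrates to zero over it. For uniformly random $u$ and $|g|\le1$, the Cauchy–Schwarz and Bessel inequalities give

$$E_u\big(E_{F^u}g-E_{F^0}g\big)^2\le2^t\sum_{|T|>k}\frac{\|w_T\|_2^2}{q^{|T|}}\le\frac{2^s\|w\|_2^2}{q^{k+1}}.\tag{5}$$

Answer each query by $E_{F^0}g$ whenever this is valid, and by $E_{F^u}g$ otherwise. Fix the random seed of the procedure. Consider its queries and its output $\widehat{\mathcal M}_0$ when every answer is $E_{F^0}g$. These do not depend on $u$.

By (5) and Markov's inequality, the actual output differs from $\widehat{\mathcal M}_0$ for at most a fraction $2^s\|w\|_2^2J/(\tau^2q^{k+1})$ of the values of $u$. Each column belongs to a selected slot with probability at most $1/q$. So $\widehat{\mathcal M}_0$ meets a selected slot with probability at most $d/q$. Averaging over the seed shows that some $u$ satisfies the stated bound.

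**Part (c).** For $k=s$ we have $w\equiv1$, so $F^u=F^0$ for every $u$. The sample is then independent of $u$, and the bound $d/q$ applies to every procedure. ∎

### D.2 Proof of Proposition 4.3

We apply the usual overlap argument for contamination neighbourhoods (see Chen et al., 2018) to all columns at once.

Let $P_1$ be the law of $(X_j,Y)$ and $P_0$ the product of its marginals. Let the inactive covariates be independent copies of $X_j$, independent of $(Y,X_S)$. The measure $c\max(P_0,P_1)$ has mass $c(1+\delta_j)\le1$, so some probability law $F$ dominates it. The laws $G_i=(F-cP_i)/\varepsilon$, $i=0,1$, have the same $Y$-marginal.

Generate an outlier by drawing $Y$ from this marginal, $X_j$ from $G_1(\cdot\mid Y)$, and every inactive covariate from $G_0(\cdot\mid Y)$. Set the other active covariates to zero. After contamination, $(X_i,Y)$ has law $F$ both for $i=j$ and for every inactive $i$. A marginal rule retains all these covariates with the same probability, which gives the bound. ∎

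## Appendix E. Proofs of Theorems 5.1 and 5.2

### E.1 Proof of Theorem 5.1

Let $P_\rho$ be the standard bivariate normal law with correlation $\rho\in[0,1)$ and density $\phi_\rho$. We first show that

$$\text{some product probability law dominates }cP_\rho\quad\Longleftrightarrow\quad c\le1-\psi(\rho).\tag{6}$$

This evaluates, at order infinity, the dependence measure $J_\alpha$ of Lapidoth and Pfister (2016).

For sufficiency, write

$$\phi_\rho(x,y)=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big\{-\frac{x^2+y^2}{2(1+\rho)}-\frac{\rho(x-y)^2}{2(1-\rho^2)}\Big\}.$$

Dropping the last term shows that $Q\otimes Q\ge\{1-\psi(\rho)\}P_\rho$, where $Q=N(0,1+\rho)$.

For necessity, let $a_1,a_2$ be the densities of the absolutely continuous parts of the two factors. Then $a_1(x)a_2(y)\ge c\phi_\rho(x,y)$ almost everywhere. For almost every $t$,

$$1\ge\int\sqrt{a_1(x)a_2(x+t)}\,dx\ge\sqrt c\int\sqrt{\phi_\rho(x,x+t)}\,dx.$$

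As $t\to0$, the last integral tends to $\{(1+\rho)/(1-\rho)\}^{1/4}$. This proves (6).

Now fix $H$. Let $V$ be the standardized version of $Y-\beta_0-X_{S\setminus H}^T\beta_{S\setminus H}$, which is a function of $Z_H$. Put

$$r_i=\operatorname{Corr}(X_i,V)=\frac{\beta_i}{(\sigma^2+\|\beta_H\|^2)^{1/2}},\qquad\rho=\max_{i\in H}|r_i|.$$

Any law that 1-masks $H$ makes each $X_i$, $i\in H$, independent of $V$. So (6) gives $\varepsilon_1(H)\ge\psi(\rho)$.

Conversely, let $c=1-\psi(\rho)$. Apply the kernel $x\mapsto N(r_ix/\rho,\,1-r_i^2/\rho^2)$ to the first coordinate in $Q\otimes Q\ge cP_\rho$. This gives laws $Q_i$ such that $G_i=Q_i\otimes Q-cP_{X_i,V}\ge0$.

The measures $G_i$ have the same $V$-marginal. Join them into a measure $G$ under which the $X_i$ are conditionally independent given $V$. Under the probability law $cP_{X_H,V}+G$, each $X_i$ is independent of $V$. Adjoin an independent standard normal vector $X_{S\setminus H}$ and transform back to $Y$. The resulting law dominates $cP$ and 1-masks $H$. Hence $\varepsilon_1(H)=\psi(\rho)$.

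Among sets $H$ with smallest index $l$, the value of $\rho$ is least for $H=\{l,\dots,s\}$, where it equals $\rho_l$. This gives the formula for $\varepsilon_1$.

If $F$ $s$-masks $H$, then each block $X_A$ is independent of $(Y,X_{S\setminus A})$. Apply (6) to $X_A^T\beta_A$ and $Y-X_{S\setminus A}^T\beta_{S\setminus A}$, whose correlation under $P$ is at least $\rho_s$. This gives $\varepsilon_s\ge\psi(\rho_s)$. Equality holds because $\varepsilon_s(\{s\})=\varepsilon_1(\{s\})=\psi(\rho_s)$. ∎

### E.2 Proof of Theorem 5.2

The proof uses the classical Christoffel function bound from the moment problem (Akhiezer, 1965), which Benjamini et al. (2012) apply to $k$-wise independence. The use of linear programming duality, with an amount of contamination that varies with the response, follows Diakonikolas et al. (2021).

Put $h=|H|$, $r=\lfloor k/2\rfloor$ and $U=h^{-1/2}\sum_{i\in H}X_i$. None of the bounds below depends on $s$.

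**Lower bound on $\varepsilon_k(H)$.** We may assume $r\ge1$. Fix $c>0$, and suppose that along a sequence $h\to\infty$ some $F\ge cP$ $k$-masks $H$. We show that $c\le1/(r+1)$.

Clip each $X_i$, $i\in H$, to $[-\sqrt N,\sqrt N]$. This preserves masking and changes nothing under $P$. The block sums $T_l$ are then uniformly bounded and $k$-wise independent under $F$. For every bounded $g$,

$$c\,E_P(g-E_Fg)^2\le\operatorname{Var}_Fg.\tag{7}$$

Take $g=h^{-1}\sum_lT_l^2$. Then $E_Pg=1$ and $\operatorname{Var}_Fg=O(1/h)$, so (7) gives $E_Fg\to1$. Let $a_h$ and $v_h$ be the mean and variance of $U$ under $F$. We have $v_h\le E_Fg$, and (7) applied to $U$ gives $c(1+a_h^2)\le v_h$. Along a subsequence, therefore, $a_h\to a$ and $v_h\to v\in[c,1]$.

The cumulants of $U$ of orders $3,\dots,2r$ are those of a sum of independent terms, and are $O(h^{-1/2})$. With $m(u)=(1,u,\dots,u^r)^T$, the matrix $G_h=E_F\,m(U)m(U)^T$ thus converges to the moment matrix $G$ of $N(a,v)$.

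Let $V=(Y-\beta_0-b\sum_{i\in S\setminus H}X_i)/(b\sqrt h)$, a function of $Z_H$. Masking gives $E_F\{m(U)m(U)^T\mid V\}=G_h$. Consequently

$$g_h=\frac{\{m(U)^TG_h^{-1}m(V)\}^2}{m(V)^TG_h^{-1}m(V)}$$

satisfies $1=E_Fg_h\ge cE_Pg_h$.

Under $P$, the variable $U$ is asymptotically standard normal and $V-U\to0$ in probability. Let $G_*$ be the moment matrix of $N(0,1)$. A triangular change of basis gives $\det G=v^{r(r+1)/2}\det G_*$. By Fatou's lemma and the arithmetic–geometric mean inequality,

$$\frac1c\ge\operatorname{tr}(G^{-1}G_*)\ge(r+1)v^{-r/2}\ge r+1.$$

**Upper bound on $\varepsilon_k(H)$.** Let $\mathcal P_k$ be the linear span of functions of at most $k$ coordinates on the finite support of $X_H$. With expectations under $P$, define

$$t_h(u)=\max\{E(g\mid U=u):\ g\in\mathcal P_k,\ g\ge0,\ Eg=1\}.$$

The functional $g\mapsto t_h(u)Eg-E(g\mid U=u)$ is nonnegative on the nonnegative members of $\mathcal P_k$. By Farkas' lemma it is represented by a nonnegative measure. Hence there is a law $F_u$ of $X_H$ that has the same $k$-dimensional marginals as $P$ and satisfies $t_h(u)F_u\ge P(X_H\in\cdot\mid U=u)$.

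Under $P$, the variables $X_H$ and $Z_H$ are conditionally independent given $U$. So the law

$$F=\frac1{Et_h(U)}\sum_uP(U=u)\,t_h(u)\;F_u\otimes P(Z_H\in\cdot\mid U=u)$$

dominates $P/Et_h(U)$. It $k$-masks $H$ with singleton blocks. It remains to prove that $\limsup Et_h(U)\le r+1$.

Write each covariate as a normalized sum of $N$ independent signs. A feasible $g$ has degree at most $Nk$ in the $Nh$ signs. Every polynomial of degree at most $d$ in independent signs satisfies $\|g\|_2\le e^d\|g\|_1$ (O'Donnell, 2014, Theorem 9.22). Thus $\|g\|_2\le e^{Nk}$.

Let $e_l(U)$ be the $l$th elementary symmetric polynomial of the signs, scaled to have unit norm. By its three-term recurrence, $e_l$ converges coefficientwise to the orthonormal Hermite polynomial $\chi_l$. Symmetrization gives

$$E(g\mid U)=\sum_{l=0}^{Nk}c_le_l(U),\qquad c_0=1,\qquad|c_l|\le e^{Nk}.$$

For $l>k$, only $O(h^k)$ of the $\binom{Nh}l$ sign monomials of degree $l$ involve at most $k$ covariates. The Cauchy–Schwarz inequality therefore gives $c_l=O(h^{-1/2})$ for such $l$.

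The support of $U$ becomes dense in $\mathbb R$. So every subsequential limit of these conditional expectations is a nonnegative polynomial of degree at most $k$, with mean one under $N(0,1)$. Such a polynomial is a sum of squares of polynomials of degree at most $r$. By Cauchy–Schwarz, its value at $u$ is at most $\sum_{l\le r}\chi_l(u)^2$. It follows that

$$\limsup_ht_h(u_h)\le\sum_{l=0}^r\chi_l(u)^2\qquad\text{whenever }u_h\to u.$$

Moreover $t_h(u)\le C(1+|u|^{Nk})$, and the moments of $U$ are bounded uniformly in $h$. Skorokhod's representation and uniform integrability now give

$$\limsup_h Et_h(U)\le\sum_{l=0}^r\int\chi_l^2\,d\Phi=r+1,$$

where $\Phi$ is the standard normal law.

**The bound on $\varepsilon_s$.** Suppose $F\ge cP$ $s$-masks some set, and let $A$ be one of its blocks. Under $F$, the sum $T=\sum_{i\in A}X_i$ is independent of $(Y,X_{S\setminus A})$.

Under $P$, the variable $T$ lies on a lattice of spacing $2/\sqrt N$, with point probabilities $\pi_t\le1/\sqrt N$. Let $\widehat T$ be the lattice point nearest to $(Y-\beta_0-b\sum_{i\in S\setminus A}X_i)/b$. If $|b|\ge\sigma\sqrt N$, then $P(\widehat T=t\mid T=t)\ge1/2$. Hence $F(T=t)F(\widehat T=t)\ge c\pi_t/2$, and

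$$1\ge\sum_t\sqrt{F(T=t)F(\widehat T=t)}\ge\sqrt{c/2}\,\sum_t\sqrt{\pi_t}\ge\sqrt{c/2}\;N^{1/4}.$$

Thus $c\le2/\sqrt N$. ∎

## References

Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *Proc. COLT*.

Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver and Boyd.

Balakrishnan, S., Du, S. S., Li, J., and Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. *Proc. COLT*.

Barut, E., Fan, J., and Verhasselt, A. (2016). Conditional sure independence screening. *J Amer Statist Assoc*, 111, 1266–1277.

Benjamini, I., Gurel-Gurevich, O., and Peled, R. (2012). On k-wise independent distributions and Boolean functions. arXiv:1201.3261.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proc. STOC*.

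Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann Stat*, 46, 1932–1960.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., Kane, D. M., and Kongsgaard, D. (2020). List-decodable mean estimation via iterative multi-filtering. *Proc. NeurIPS*.

Diakonikolas, I., Kane, D. M., Pensia, A., Pittas, T., and Stewart, A. (2021). Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *Proc. STOC*.

Fan, J., and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J Royal Stat Soc B*, 70, 849–911.

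Fan, J., and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Ann Stat*, 38, 3567–3604.

Gather, U., and Guddat, C. (2008). Discussion of Fan and Lv (2008). *J Royal Stat Soc B*, 70, 893–895.

Ghosh, A., Ponzi, E., Sandanger, T., and Thoresen, M. (2023). Robust sure independence screening for nonpolynomial dimensional generalized linear models. *Scand J Stat*, 50. arXiv:2005.12068.

Ghosh, A., and Thoresen, M. (2026). Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models. arXiv:2606.27789.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann Math Stat*, 35, 73–101.

Joshi, N., Misiakiewicz, T., and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Karmalkar, S., Klivans, A. R., and Kothari, P. K. (2019). List-decodable linear regression. arXiv:1905.05679.

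Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J ACM*, 45, 983–1006.

Lapidoth, A., and Pfister, C. (2016). Two measures of dependence. arXiv:1607.02330.

Li, G., Peng, H., Zhang, J., and Zhu, L. (2012). Robust rank correlation based screening. *Ann Stat*, 40, 1846–1877.

Liu, L., Shen, Y., Li, T., and Caramanis, C. (2020). High dimensional robust sparse regression. *Proc. AISTATS*. arXiv:1805.11643.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pensia, A. (2024). A sub-quadratic time algorithm for robust sparse mean estimation. arXiv:2403.04726.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J ACM*, 62, Article 13.
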